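# Exact Low-Rank Tensor Learning from Approximate Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace norm is the natural convex regularizer for low-rank tensors, but minimizing it is NP-hard. Conditional gradient with an $\alpha$-approximate spectral norm oracle and local search comes within a factor $1/\alpha$ of the optimum, and for known efficient oracles this factor grows polynomially with the dimension $d$. We show that for third-order tensors, more data removes the factor entirely. Given $r$ well-conditioned components and $O(rd/\alpha^2)$ Gaussian measurements, every decomposition at which the oracle and second-order local moves both stall recovers the target, with an error independent of $\alpha$. If $\alpha\le r^{-1/2}$, there is only one such decomposition, and it is the global minimizer of the trace norm problem. This holds for every oracle and every number of factors, and it yields a $(1+\epsilon)$-approximation algorithm. We also give recovery guarantees for arbitrary tensors of low multilinear rank. Examples show that the two conditions involving $\alpha$ are tight, and that the main theorem fails at order four.

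## 1 Introduction

Low rank is one of the most useful priors for multi-way data. Its convex surrogate is the tensor trace norm [2], whose statistical behavior is attractive but whose computation is NP-hard [3]. Practical methods therefore optimize the factors of a Candecomp-Parafac (CP) decomposition directly, and may stop at a poor local solution.

Cheng, Yu, Zhang, Xing and Schuurmans [1] combined the two approaches. Building on generalized conditional gradient (GCG) [4], they add one rank-one term at a time using an $\alpha$-approximate spectral norm oracle, and refine all terms by local search. They prove a $1/\alpha$ approximation guarantee (see also [5]). Their slicing oracle has $\alpha=d^{-1/2}$ at order three, and there is conditional evidence that efficient oracles must lose a polynomial factor [6]. Their experiments are far better than this guarantee suggests. They expected tighter oracles to need fewer samples, and left the analysis open.

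For matrices, such success is explained by the absence of spurious local minima [7]. Landscape results for tensors concern orthogonal components [8], one component at a time [9], or other formats, such as Tucker, tree networks and tubal rank [10–12]. For the regularized CP objective, a local minimum with a zero term is global [13], but testing that local minimality is the spectral norm problem itself. Analyses of particular algorithms rely on special initialization [14, 15], or fit a fully observed tensor with polynomially more terms than its rank [16, 17]. Semidefinite programs can certify trace norm decompositions of random tensors [18], without describing local search. Approximate projections can also give exact recovery when the model order is known and the iterates are explicitly pruned [19].

The aim of this paper is to determine where an approximate oracle and local search can stop together. At order three, under conditions on the data that scale with $\alpha$, the only such place is the global optimum (Section 3). To our knowledge this is the first global landscape theorem for regularized CP recovery that allows non-orthogonal components, noisy linear measurements and arbitrary overparameterization. A small change to the algorithm of [1] attains the guarantee (Section 4). Section 5 treats arbitrary low-rank tensors and answers the sample complexity question of [1]. Section 6 gives the limits of these results.

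## 2 Preliminaries

Tensors lie in $(\mathbb R^d)^{\otimes K}$, with Frobenius norm $\|\cdot\|$. An *atom* is a product $b=b_1\otimes\dots\otimes b_K$ of unit vectors. The spectral norm is $\|Y\|_{\rm sp}=\max_b\langle Y,b\rangle$, and the trace norm $\|\cdot\|_{\rm tr}$ is its dual. An *$\alpha$-oracle*, $0<\alpha\le1$, maps $Y$ to an atom of value at least $\alpha\|Y\|_{\rm sp}$. We write $Y(\cdot,v,w)$ for contractions. Constants $c,C>0$ depend only on $K$.

If $K-1$ of the mode unfoldings of $T$ have ranks $r_1,\dots,r_{K-1}$, expanding in orthonormal bases of those modes gives
$$\|T\|_{\rm tr}\le\sqrt{r_1\cdots r_{K-1}}\,\|T\|.\tag{1}$$

The loss $\ell$ is convex, differentiable and nonnegative. We use a form of restricted strong convexity [20]: $\ell$ has *tolerance $\tau$ at $X$* if for all $E$,
$$\|E\|\le\sqrt{q(E)}+\tau\|E\|_{\rm tr},\qquad q(E):=\langle\nabla\ell(X+E)-\nabla\ell(X),E\rangle.\tag{2}$$
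A linear map $\mathcal A$ is a *$\tau$-isometry* if
$$\big|\,\|\mathcal AE\|-\|E\|\,\big|\le\tau\|E\|_{\rm tr}\quad\text{for all }E.\tag{3}$$
Then $\frac12\|\mathcal AW-y\|^2$ has tolerance $\tau$ everywhere.

Suppose $\mathcal A$ has $m$ rows with i.i.d. $N(0,1/m)$ entries. On a set of Gaussian width $w$ in the Euclidean unit ball, the left side of (3) is at most $C(w+u)/\sqrt m$ with probability $1-2e^{-u^2}$ [21]. The trace norm ball has width $O(\sqrt d)$, by a net on each sphere. So (3) holds with probability $1-2e^{-d}$ for
$$\tau=C\sqrt{d/m}.\tag{4}$$

Atoms $a_1,\dots,a_r$ are *$\theta$-orthonormal* if their $d\times r$ factor matrices satisfy $\|A_k^\top A_k-I\|_{\rm op}\le\theta$ for every mode $k$. For fixed $\theta$, uniformly random factors have this property with high probability up to $r=c\theta^2d$.

## 3 Stable Decompositions

We study the learning problem of [1], with $\lambda>0$:
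$$f^*=\min_W f(W),\qquad f(W)=\ell(W)+\lambda\|W\|_{\rm tr}.\tag{5}$$
A *decomposition* is a finitely supported nonnegative measure $\mu$ on atoms, of total weight $|\mu|$. Its tensor, cost and *residual* are
$$W=\int b\,d\mu,\qquad F(\mu)=\ell(W)+\lambda|\mu|,\qquad Y=-\nabla\ell(W)/\lambda.$$
We have $f(W)\le F(\mu)$ and $\min F=f^*$. Adding a small multiple of $b$ lowers $F$ exactly when $\langle Y,b\rangle>1$.

Let $Y_b^{kl}$ be the matrix obtained by contracting $Y$ with all factors of $b$ except $b_k$ and $b_l$.

**Definition 1.** An atom $b$ is *stable* for $Y$ if:

- **(S1)** for each $k$, contracting $Y$ with all factors of $b$ except $b_k$ gives $b_k$;
- **(S2)** $2\sum_{k<l}\delta_k^\top Y_b^{kl}\delta_l\le\sum_k\|\delta_k\|^2$ whenever $\delta_k\perp b_k$ for all $k$.

It is *$\epsilon$-stable* if it is stable for some tensor within spectral distance $\epsilon$ of $Y$. A decomposition is *$(\alpha,\epsilon)$-stable* if its atoms are $\epsilon$-stable for its residual and $\|Y\|_{\rm sp}\le(1+\epsilon)/\alpha$. For $\epsilon=0$ we say *$\alpha$-stable*.

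These are the first- and second-order conditions for $b$ to be a local maximum of $\langle Y,\cdot\rangle$ with value one. They imply
$$\|Y_b^{kl}\|_{\rm op}\le1.\tag{6}$$
The bound $\|Y\|_{\rm sp}\le1/\alpha$ is what we learn when an $\alpha$-oracle finds no improving atom. A minimizer of $F$ has $\|Y\|_{\rm sp}\le1$ and $\langle Y,b\rangle=1$ on its support, so it is $\alpha$-stable for every $\alpha$.

### 3.1 Main result

**Theorem 1.** *There is an absolute $c_1>0$ with the following property. Let $K=3$ and $X=\sum_{j=1}^r\sigma_ja_j$, with $c_1$-orthonormal atoms and $\sigma_j\ge\sigma>0$. Let $\ell(W)=\frac12\|\mathcal AW-y\|^2$, where $y=\mathcal AX+\xi$ and $\mathcal A$ is a $\tau$-isometry. Assume*
$$\tau\le c_1\alpha/\sqrt r,\qquad\|\mathcal A^*\xi\|_{\rm sp}/c_1\le\lambda\le c_1\alpha\sigma.$$

*(a) Every $\alpha$-stable decomposition satisfies*
$$\|W-X\|\le C\sqrt r\,\lambda,\qquad\int\min_j\|b-a_j\|^2\,d\mu\le Cr\lambda.$$

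*(b) If $\alpha\le r^{-1/2}$, there is exactly one $\alpha$-stable decomposition, and its tensor is the unique minimizer of (5). It has $r$ terms, with $\|\hat\sigma_j\hat a_j-\sigma_ja_j\|\le2\lambda$ for all $j$.*

There is no restriction on the number of atoms in $\mu$ or on $\max_j\sigma_j/\sigma$. The oracle of [1] always meets the condition in (b), since $r\le d$.

By (4), $m\ge Crd/\alpha^2$ Gaussian measurements suffice. For independent noise $\xi\sim N(0,s^2I/m)$, the choice $\lambda\asymp s\sqrt{d/m}$ gives error $O(s\sqrt{rd/m})$, provided $\sigma\ge C\lambda/\alpha$. Thus $\alpha$ determines how much data is needed and then disappears from the error.

Part (b) follows from a result for general losses.

**Theorem 2.** *There is an absolute $c_0>0$ with the following property. Let $K=3$, and let $\mu^*$ have $c_0$-orthonormal atoms $a_1,\dots,a_r$, weights at least $\sigma$, tensor $X$ and residual $Z$. Suppose $Z$ satisfies (S1) at each $a_j$ and $\|Z-\sum_ja_j\|_{\rm sp}\le c_0$. Suppose $\ell$ has tolerance $\tau\le c_0\alpha/\sqrt r$ at $X$, and $\lambda\le c_0\alpha\sigma$.*

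*Then $\mu^*$ minimizes $F$ and is the only $\alpha$-stable decomposition. For $\epsilon\le c_0$, every $(\alpha,\epsilon)$-stable $\mu$ satisfies $F(\mu)\le(1+C\epsilon)f^*$.*

The proofs are in Appendix A. To see the idea, take $X=u\otimes v\otimes w$. Contracting $W$ with $u$ and $v$ expresses $w$, up to an error $\|W-X\|$, as a combination of the current third factors. This combination has weight $\int|\langle b_1,u\rangle\langle b_2,v\rangle|\,d\mu$, which is less than $|\mu|$ unless the atoms are aligned with $u$ and $v$. By (6), the slices of $Y$ along the current factors are controlled without approximation. The oracle is needed only for the error term, so $1/\alpha$ multiplies the error instead of the objective.

The squared-distance functional and the construction of a candidate optimum near the truth follow standard practice in sparse recovery over measures [22, 23]. The new step is to extract a global inequality from (S2).

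## 4 Efficient Algorithm

### 4.1 Conditional gradient with warm candidates

Let $K=3$ and $0<\epsilon\le1$. We give each current atom $b$ five *warm candidates*. Three result from optimally replacing one factor of $b$. For the other two, let $\delta$ maximize the left side of (S2) subject to $\delta_k\perp b_k$ and $\sum_k\|\delta_k\|^2=1$, which is an eigenvector computation. Then normalize $\bigotimes_k(b_k+\sqrt\epsilon\,\delta_k)$ and $\bigotimes_k(b_k-\sqrt\epsilon\,\delta_k)$.

**Algorithm 1: GCG with an $\alpha$-oracle and warm candidates.** Start from $\mu=0$ and repeat:

1. Among the oracle's atom and all warm candidates, choose $b$ maximizing $\langle Y,b\rangle$.
2. If $\langle Y,b\rangle\le1+\epsilon^2$, return $\mu$. Otherwise add $b$ with its best weight.
3. Run any local search that does not increase $F$.
4. Minimize $F$ over the weights and discard atoms of weight zero.

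**Theorem 3.** *Suppose $\ell(W+tb)\le\ell(W)+t\langle\nabla\ell(W),b\rangle+\beta t^2/2$ for all $W$, $t$ and atoms $b$. Algorithm 1 stops after at most $2\beta\ell(0)/(\lambda^2\epsilon^4)$ additions and returns an $(\alpha,18\epsilon)$-stable decomposition. Under the assumptions of Theorem 1(b) or Theorem 2, and for $18\epsilon\le c_0$, its output satisfies $f(W)\le(1+C\epsilon)f^*$.*

Neither the iteration bound nor the approximation ratio depends on $\alpha$. In Theorem 1 we may take $\beta=4$, and step 4 is a convex quadratic program.

### 4.2 The landscape of local search

The local search in [1] minimizes
$$\mathfrak F_t=\ell\Big(\sum_{i=1}^tu_i\otimes v_i\otimes w_i\Big)+\frac\lambda3\sum_{i=1}^t\big(\|u_i\|^3+\|v_i\|^3+\|w_i\|^3\big).$$
*Splitting* a term replaces it by two copies, with each factor scaled by $2^{-1/3}$. This preserves the objective. The operation is familiar from neural networks, where it can turn local minima into saddles [24–26].

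**Corollary 4.** *Under the assumptions of Theorem 1(b), take any $t$ and any critical point of $\mathfrak F_t$ with $\|\nabla\ell(W)\|_{\rm sp}\le\lambda/\alpha$. Either its value is $f^*$, or splitting one of its terms produces a strict saddle of $\mathfrak F_{t+1}$.*

Both proofs are in Appendix B.

## 5 Sample Complexity Comparisons

We now drop all assumptions on the components and allow any $K\ge3$. Let every unfolding of $X$ have rank at most $r\le d$, and let $P_k$ project mode $k$ onto the column space of that unfolding. Let $\hat P_k$ project mode $k$ onto the top $r$ left singular vectors of the unfolding of $W$, and put $\hat P=\hat P_1\cdots\hat P_K$.

**Theorem 5.** *There is $c_2>0$, depending only on $K$, with the following property. Suppose $\ell$ has tolerance $\tau$ at $X$ and $\|\nabla\ell(X)\|_{\rm sp}\le c_2\lambda$. Let the atoms of $\mu$ be stable for its residual. Let $\Lambda\ge r^{(K-1)/2}$ satisfy $\tau\Lambda\le c_2$, and assume one of the following:*

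*(i) $\|P_kP_lY\|\le\Lambda$ for all $k<l$;*

*(ii) $\|Y\|_{\rm sp}\le\Lambda r^{-(K-1)/2}$, and $\langle Y,\hat Pb\rangle\le\|\hat Pb\|$ for every atom of $\mu$.*

*Then $\|W-X\|\le C\Lambda\lambda$.*

The second condition in (ii) says that the normalized projections of the current atoms do not improve $F$. One can test it for every $r$, so the rank need not be known. This case is close in spirit to [19].

Without noise, the error tends to zero with $\lambda$. Combining Theorem 5 with (4) gives the following bounds, whenever the atoms are stable and the listed candidates make no progress. Appendix C proves the theorem and verifies each row.

| Order | Candidates | $\Lambda$ | Gaussian measurements |
|---|---|---|---|
| $3$ | any $\alpha$-oracle | $r/\alpha$ | $O(r^2d/\alpha^2)$ |
| $K$ | slicing in every pair of modes | $\sqrt{rd^{K-2}}$ | $O(rd^{K-1})$ |
| $K$ | any $\alpha$-oracle and projected atoms | $r^{(K-1)/2}/\alpha$ | $O(r^{K-1}d/\alpha^2)$ |

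These bounds hold simultaneously for all such $X$. The first and third rows quantify the benefit of a tighter oracle. The second shows that further heuristic candidates cannot spoil the $d^{K-1}$ order of slicing at stable points, as [1] expected.

At order three, slicing needs order $d^2$ measurements, whereas spectral initialization needs order $d^{3/2}$ at fixed rank and condition number [15]. Theorem 5 reaches that order too. Suppose the oracle also slices along orthonormal bases of estimates of the mode subspaces, accurate to a small constant. Then case (i) applies for all $Cr^2d\le m\le d^3/4$ (Appendix C).

The factor $1/\alpha^2$ is also where the guarantee of [1] begins to be informative. Fix $X$ and $m\le d^K/4$. With high probability, the restriction of $\mathcal A$ to $X^\perp$ has smallest singular value at least $c\sqrt{d^K/m}$. By (1), some $W\perp X$ then has $\mathcal AW=\mathcal AX$ and $\|W\|_{\rm tr}\le C\sqrt{m/d}\,\|X\|$. Without noise, this $W$ satisfies $f(W)\le f(X)/\alpha$ whenever
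$$m\le c\,\frac d{\alpha^2}\,\frac{\|X\|_{\rm tr}^2}{\|X\|^2}.$$
The last ratio is $r$ for equally weighted orthogonal atoms, and of order $r^{K-1}$ for a Gaussian core.

## 6 Limits of Exactness

**Theorem 6.** *In each case below there is a strictly convex quadratic loss with tolerance $\tau$ for which (5) is minimized by $X=\sigma\sum_{j\le r}a_j$. The atoms are $0$-orthonormal, the residual at $X$ is exactly $\sum_ja_j$, and there is another decomposition $\mu$ as described.*

*(a) $K=3$, $1/\alpha\ge4$ is an integer, $d\ge r+r/\alpha^2$, $\tau=\sqrt5\,\alpha/\sqrt r$, and $\lambda$ is arbitrary. Here $\mu$ is $\alpha$-stable and $W\perp X$.*

*(b) $K=3$, $\alpha\le1/2$, $\tau=0$ and $\lambda=2\alpha\sigma$. Here $\mu=0$ is $\alpha$-stable.*

*(c) $K=3$, $r=1$, $\tau=\sqrt{7/(d-1)}$, and $\lambda$ is arbitrary. Here $\mu$ satisfies (S1), $\|Y\|_{\rm sp}\le15$, and $\|W-X\|=\tau\sigma$.*

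*(d) $K=4$, $r=1$, $\tau=\sqrt{15/(d-1)}$, and $\lambda$ is arbitrary. Here $\mu$ is $\frac1{101}$-stable, (S2) is strict, and $\|W-X\|=\tau\sigma$.*

Cases (a) and (b) show that the conditions on $\tau$ and $\lambda$ in Theorem 2 are optimal up to constants. Case (c) shows that first-order stationarity is insufficient. Case (d) shows that Theorem 2 fails at order four even for constant $\alpha$, which is why Theorem 5 uses more candidates there. The constructions are in Appendix D.

## 7 Conclusion

For well-conditioned third-order tensors, any approximate oracle together with second-order local moves solves the trace norm problem, once the data compensate for the oracle's ratio. Three questions remain. We do not treat overcomplete components in Theorem 1, or entry sampling, which fails (2) on spiky tensors. Also, our Gaussian lower bound concerns the guarantee $f(W)\le f(X)/\alpha$, while the spurious stable decompositions of Section 6 use constructed losses. We do not know whether they exist for Gaussian measurements just below our sample bounds.

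## A Proofs omitted in Section 3

Here $K=3$. Both theorems follow from one proposition, in which $Z$ need not be a residual.

**Proposition 7.** *Let $c_0$ be small enough and $\theta,\epsilon\le c_0$. Let $X=\sum_j\sigma_ja_j$ have $\theta$-orthonormal atoms and $\sigma_j\ge\sigma$. Let $Z$ satisfy (S1) at each $a_j$, with $\|Z-\sum_ja_j\|_{\rm sp}\le\theta$. Suppose $\ell$ has tolerance $\tau\le c_0\alpha/\sqrt r$ at $X$, and $\lambda\le c_0\alpha\sigma$. For an $(\alpha,\epsilon)$-stable $\mu$ put*
$$E=W-X,\quad q=q(E),\quad D=\int\min_j\|b-a_j\|^2d\mu,\quad R=-\nabla\ell(X)/\lambda-Z.$$
*Then, with constants independent of $c_0$,*
$$\|E\|_{\rm tr}\le C\sqrt r\,\|E\|+CD,\qquad\|E\|\le2\sqrt q+C\tau D,\tag{7}$$
$$c\,(D+q/\lambda)\le\langle R,E\rangle+C\epsilon|\mu|.\tag{8}$$

*Proof.* Put $L=2/\alpha$ and $\Delta=Y-Z$. Let $a_{jk}$ and $\tilde a_{jk}$ be the $j$-th columns of $A_k$ and $\tilde A_k=A_k(A_k^\top A_k)^{-1}$. These systems are biorthogonal, and $\|\tilde A_k\|_{\rm op}^2\le(1-\theta)^{-1}\le2$. Let $Q_{jk}$ act on mode $k$ by $a_{jk}\tilde a_{jk}^\top$. For an atom $b$ define
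$$p_{jk}=\langle a_{jk},b_k\rangle,\quad\tilde p_{jk}=\langle\tilde a_{jk},b_k\rangle,\quad\omega_j=\sum_k\tilde p_{jk}^2,\quad\rho^2=1-\max_j\langle a_j,b\rangle^2.$$
For each $i$ we have
$$1-p_{ik}^2\le1-\langle a_i,b\rangle^2\le\|b-a_i\|^2,\qquad\sum_j\omega_j\le6,\qquad\sum_{j\ne i}\omega_j\le6(1-\langle a_i,b\rangle^2).\tag{9}$$
The last bound uses $\tilde p_{jk}=\langle\tilde a_{jk},b_k-p_{ik}a_{ik}\rangle$ for $j\ne i$. When $\|b-a_i\|\le1$, the signs of the factors can be chosen so that $\|b_k-a_{ik}\|\le\|b-a_i\|$ for all $k$.

Put $e_j=\max_{k<l}\|Q_{jk}Q_{jl}E\|$. Since $\tilde a_{jk}\otimes\tilde a_{jl}$ are distinct columns of $\tilde A_k\otimes\tilde A_l$, we have $\sum_je_j^2\le C\|E\|^2$.

**Step 1: proof of (7).** Define
$$\mathcal S=\frac13\sum_j\sum_{k<l}Q_{jk}Q_{jl},\qquad\mathcal T=3\mathcal S-2\sum_jQ_{j1}Q_{j2}Q_{j3}.$$
Both maps fix $X$, and by (9) both have trace norm at most $C$ on atoms. By biorthogonality, $\mathcal T$ fixes every rank-one tensor that shares two factors with some $a_i$.

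Expand $b$ using $b_k=p_{ik}a_{ik}+\delta_k$. The terms with at most one $\delta_k$ are fixed by $\mathcal T$. The others have total trace norm at most $4\|b-a_i\|^2$. Taking the nearest $a_i$ and integrating gives $\|(I-\mathcal T)E\|_{\rm tr}\le CD$. Also $\|\mathcal TE\|_{\rm tr}\le C\sum_je_j\le C\sqrt r\|E\|$. This proves the first part of (7). The second follows from (2) and $\tau\sqrt r\le c_0$.

**Step 2: testing stability.** The vector $\tilde p_{jk}a_{jk}$ has component $\tilde p_{jk}p_{jk}$ along $b_k$. Its orthogonal component has squared length $\tilde p_{jk}^2(1-p_{jk}^2)$. For stable $b$, apply (S1) and (S2) to these components, for each $j$. This gives
$$\langle Y,\mathcal Sb\rangle\le\psi(b):=\sum_j\Big[\frac13\sum_{k<l}\tilde p_{jk}\tilde p_{jl}p_{jk}p_{jl}+\frac16\sum_k\tilde p_{jk}^2(1-p_{jk}^2)\Big].$$
Set $\Phi(b)=1-\psi(b)-\langle Z,(I-\mathcal S)b\rangle$. A stable atom has value one, so each $\epsilon$-stable atom satisfies $\Phi(b)\le\langle\Delta,(I-\mathcal S)b\rangle+C\epsilon$.

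Let $g_j$ be the largest norm of a contraction of $\Delta$ with two factors of $a_j$. Integrating and using $\mathcal SX=X$,
$$\int\Phi\,d\mu\le\langle\Delta,E\rangle+\sum_jg_je_j+C\epsilon|\mu|.\tag{10}$$

**Step 3: a lower bound on $\Phi$.** Let $B_j=\{b:\|b-a_j\|\le1/4\}$ and $N=\bigcup_j(-B_j)$. We claim
$$\Phi\ge\rho^2/200-C\theta\,\mathbf 1_N.\tag{11}$$

Let $\bar p_{jk}$ be the coordinates of $b_k$ in the orthonormal columns of $A_k(A_k^\top A_k)^{-1/2}$. The arrays $p$ and $\tilde p$ are within $C\theta$ of $\bar p$ in Euclidean norm. Writing $n$ for the mode other than $k,l$, (S1) gives
$$\langle Z,\mathcal Sb\rangle=\frac13\sum_j\sum_{k<l}\tilde p_{jk}\tilde p_{jl}p_{jn}.$$
Also $|\langle Z,b\rangle-\sum_jp_{j1}p_{j2}p_{j3}|\le\theta$. All monomials here and in $\psi$ have degree at least two. By Cauchy–Schwarz, their sums over $j$ are Lipschitz in the arrays, with a constant independent of $r$. Hence $|\Phi-(1-\bar\psi)|\le C\theta$, where $\bar\psi$ is $\psi$ evaluated at $p=\tilde p=\bar p$.

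Put $x_{jk}=\bar p_{jk}^2$, so $\sum_jx_{jk}\le1$. Then
$$6(1-\bar\psi)=\sum_k\Big(2-\sum_jx_{jk}-\sum_jx_{jk}^2\Big)+\sum_j\sum_{k<l}(x_{jk}-x_{jl})^2.$$
The $k$-th term of the first sum is at least $1-\max_jx_{jk}$. If $1-\bar\psi\le1/100$, the index $i$ maximizing $x_{j1}$ has $x_{i1}\ge0.94$, and the second sum forces $x_{i2},x_{i3}>1/2$. So $i$ is the maximizer in every mode, and $1-x_{i1}x_{i2}x_{i3}\le6(1-\bar\psi)$. Together with $\rho\le1$ in the other case, this proves $\Phi\ge\rho^2/100-C\theta$ everywhere.

It remains to prove (11) when $b\notin N$ and $\rho^2\le C\theta$. Such a $b$ is close to some $a_i$. Write $b_k=p_{ik}a_{ik}+\delta_k$ with $p_{ik}>0$, and put $s=\sum_k\|\delta_k\|^2$. Then $\rho^2\le s\le C\theta$. We have $\Phi=1-\langle Z,b\rangle-\sum_j\chi_j$, where
$$\chi_j=\frac13\sum_{k<l}\tilde p_{jk}\tilde p_{jl}(p_{jk}p_{jl}-p_{jn})+\frac16\sum_k\tilde p_{jk}^2(1-p_{jk}^2).$$
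We estimate the three contributions.

- The assumptions on $Z$ and the factors give $|\delta_k^\top Z_{a_i}^{kl}\delta_l|\le C\theta s$. With (S1), this yields $1-\langle Z,b\rangle\ge s/2-C(\theta+\sqrt s)s$.
- In $\chi_i$, the two sums have leading terms $-s/6$ and $s/6$. So $|\chi_i|\le Cs^{3/2}$.
- For $j\ne i$ we have $|p_{jk}|\le\theta+\sqrt s$, and $\sum_{j\ne i}\omega_j\le s/(1-\theta)$. So $\sum_{j\ne i}\chi_j\le s/6+C(\theta+\sqrt s)s$.

Thus $\Phi\ge s/4$, which proves (11).

**Step 4: atoms of the wrong sign.** Contracting $W=X+E$ with $\tilde a_{j1},\tilde a_{j2}$ gives
$$\Big\|\int\tilde p_{j1}\tilde p_{j2}\,b_3\,d\mu-\sigma_ja_{j3}\Big\|\le e_j,\qquad\Big|\int\kappa_j\,d\mu-\sigma_j\Big|\le e_j,\tag{12}$$
where $\kappa_j=\tilde p_{j1}\tilde p_{j2}p_{j3}$. We have $|\kappa_j|\le\omega_j/2$ everywhere, $\kappa_j\ge1/3$ on $B_j$, and $\kappa_j\le-1/3$ on $-B_j$.

For two $\epsilon$-stable atoms, (S1) and (6) imply
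$$\|b_1-b_1'\|\le\|b_2-b_2'\|+\|b_3-b_3'\|+C\epsilon.$$
If $b\in B_j$ and $b'\in-B_j$, we can choose signs so that the left side is at least $3/2$ and the right side at most $1+C\epsilon$. Therefore $\mu$ cannot charge both sets. When it charges $-B_j$, (12) gives
$$\mu(-B_j)/3\le e_j-\sigma_j+\int_{b\notin\pm B_j}\omega_j\,d\mu.$$
By (9), $\sum_{j:\,b\notin\pm B_j}\omega_j\le C\rho^2$. Indeed, if the index attaining $\rho$ occurs in this sum, then $\rho^2\ge1/32$. Consequently
$$\mu(N)\le C\int\rho^2d\mu+3\sum_j(e_j-\sigma_j)_+.$$
Outside $N$ we have $\min_j\|b-a_j\|^2\le64\rho^2$. Combining these facts with (11), for small $\theta$,
$$cD\le\int\Phi\,d\mu+C\sum_j(e_j-\sigma_j)_+.\tag{13}$$

**Step 5: bounding $g_j$.** Put $D_j=\int\omega_j(\|b-a_j\|+\epsilon)^2d\mu$. By (9), $\sum_jD_j\le C(D+\epsilon|\mu|)$. The pointwise bound $\omega_j\le18\kappa_j+160\,\omega_j\|b-a_j\|^2$ and (12) give
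$$\int\omega_j\,d\mu\le C(\sigma_j+e_j+D_j).$$

For an $\epsilon$-stable atom, (S1) and (6) give $\|Y(\cdot,a_{j2},b_3)-p_{j2}b_1\|\le\|b-a_j\|+\epsilon$. Moreover,
$$\|p_{j2}b_1-p_{j3}a_{j1}\|^2=p_{j2}^2+p_{j3}^2-2\langle a_j,b\rangle\le\|b-a_j\|^2.$$
Apply the matrix $Y(\cdot,a_{j2},\cdot)$, whose norm is at most $L$, to the first relation in (12), and then use the second. We obtain
$$\sigma_j\|Y(\cdot,a_{j2},a_{j3})-a_{j1}\|\le\int\omega_j(\|b-a_j\|+\epsilon)\,d\mu+2Le_j.$$
The same holds in the other modes. Since $Z$ satisfies (S1), Cauchy–Schwarz yields
$$\sigma_jg_j\le C\big(\sqrt{\sigma_jD_j}+D_j+Le_j\big).$$
We also have $g_j\le2L$. Therefore $G^2:=\sum_j(g_j+\min\{1,e_j/\sigma\})^2$ satisfies
$$G\le3L\sqrt r,\qquad G^2\le\frac{CL}\sigma(D+\epsilon|\mu|)+CL^2\min\Big\{r,\frac{\|E\|^2}{\sigma^2}\Big\}.\tag{14}$$

**Step 6: proof of (8).** Note that $(e_j-\sigma_j)_+\le e_j\min\{1,e_j/\sigma\}$ and $\langle\Delta,E\rangle=\langle R,E\rangle-q/\lambda$. So (10) and (13) give
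$$cD+q/\lambda\le\langle R,E\rangle+CG\|E\|+C\epsilon|\mu|.$$
By (7) and $L\tau\sqrt r\le2c_0$,
$$CG\|E\|\le\frac q{4\lambda}+C\lambda G^2+Cc_0D.$$
Again by (7), the minimum in (14) is at most $Cq/\sigma^2+C\tau\sqrt rD/\sigma$. Since $L\lambda\le2c_0\sigma$, it follows that $\lambda G^2\le Cc_0(D+\epsilon|\mu|+q/\lambda)$. For small $c_0$ these terms are absorbed, which proves (8). ∎

**Proof of Theorem 2.** Apply Proposition 7 with $R=0$. For $\epsilon=0$ it gives $D=q=0$ and $E=0$. The $a_j$ are linearly independent, so $\mu=\mu^*$. A minimizer of $F$ exists by coercivity and Carathéodory's theorem. It is $\alpha$-stable, and hence equals $\mu^*$.

For general $\epsilon$,
$$F(\mu)-f^*=\big[\ell(W)-\ell(X)-\langle\nabla\ell(X),E\rangle\big]+\lambda\int(1-\langle Z,b\rangle)\,d\mu.$$
The bracket is at most $q$ by convexity. The integral is at most $CD$, by (S1) and the expansion in Step 1. Thus (8) gives $F(\mu)-f^*\le C\epsilon\lambda|\mu|\le C\epsilon F(\mu)$, and the claim follows. ∎

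**Proof of Theorem 1(a).** Take
$$Z=\sum_j\big(a_{j1}\otimes\tilde a_{j2}\otimes\tilde a_{j3}+\tilde a_{j1}\otimes a_{j2}\otimes\tilde a_{j3}+\tilde a_{j1}\otimes\tilde a_{j2}\otimes a_{j3}-2\,\tilde a_{j1}\otimes\tilde a_{j2}\otimes\tilde a_{j3}\big).$$
Biorthogonality gives (S1). Each of the four sums is a mode-wise image of the diagonal unit tensor, which has spectral norm $1$ and Frobenius norm $\sqrt r$. Since $\|\tilde A_k-A_k\|_{\rm op}\le Cc_1$, we get $\|Z-\sum_ja_j\|_{\rm sp}\le Cc_1$ and $\|Z\|\le C\sqrt r$.

Now $R=\mathcal A^*\xi/\lambda-Z$, so (7) gives $\langle R,E\rangle\le C\sqrt{rq}+Cc_1D$. For small $c_1$, (8) implies $D+q/\lambda\le Cr\lambda$. Then (7) gives $\|E\|\le C\sqrt r\lambda$. ∎

**Proof of Theorem 1(b).** We construct the decomposition required by Theorem 2. The assumptions give $\tau r\le c_1$ and $\sqrt r\lambda\le c_1\sigma$. Fix a constant $\eta$ much smaller than $c_0$, and take $c_1$ much smaller than $\eta$.

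Minimize $\ell(\sum_j\hat\sigma_j\hat a_j)+\lambda\sum_j\hat\sigma_j$ over atoms $\hat a_j$ and weights $\hat\sigma_j\ge0$ in the compact set
$$\sum_j\|V_j\|^2\le\eta^2\sigma^2,\qquad V_j:=\hat\sigma_j\hat a_j-\sigma_ja_j.$$
Since $\sigma_j\|\hat a_j-a_j\|\le2\|V_j\|$, suitable signs give $\|\hat A_k-A_k\|_{\rm op}\le C\eta$. By telescoping,
$$V_j=x_j\otimes a_{j2}\otimes a_{j3}+\hat a_{j1}\otimes y_j\otimes a_{j3}+\hat a_{j1}\otimes\hat a_{j2}\otimes z_j,$$
where $\|x_j\|,\|y_j\|,\|z_j\|\le C\|V_j\|$.

Let $[T]_j$ be the largest norm of a contraction of $T$ with two factors of $\hat a_j$. The part of $V_j$ orthogonal to $\hat a_j$ in at least two modes has norm at most $C\eta\|V_j\|$. Hence $[V_j]_j\ge c\|V_j\|$.

Each telescoping term has two factors from nearly orthonormal families. In a contraction with $\hat a_j$, at least one of them meets a factor of $\hat a_j$. Cauchy–Schwarz against the other family gives
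$$\Big[\sum_{i\ne j}V_i\Big]_j^2\le C\sum_{i\ne j}\gamma_{ji}\|V_i\|^2,\qquad\gamma_{ji}=\sum_k\big(\langle\hat a_{jk},a_{ik}\rangle^2+\langle\hat a_{jk},\hat a_{ik}\rangle^2\big).$$
The off-diagonal row and column sums of $\gamma$ are at most $C\eta^2$. For $V=\sum_jV_j$ we obtain
$$\sum_j\|V_j\|^2\le C\sum_j[V]_j^2\le C\|V\|^2,\qquad\|V\|_{\rm sp}\le C\max_j\|V_j\|\le C\max_j[V]_j.\tag{15}$$
The spectral bound uses Cauchy–Schwarz on the same two families. These estimates remain valid if the weights $\hat\sigma_j$ are increased by $\lambda$.

In particular $\|V\|_{\rm tr}\le C\sqrt r\|V\|$, so $\|\mathcal AV\|\ge\|V\|/2$. Comparison with the true decomposition gives
$$\tfrac12\|\mathcal AV\|^2\le\langle\mathcal A^*\xi,V\rangle+\lambda\sum_j\|V_j\|\le C\sqrt r\lambda\|V\|.$$
Thus $\|V\|\le C\sqrt r\lambda$, and by (15) the constraint is inactive. So the residual $Z$ of this minimizer satisfies (S1) at each $\hat a_j$.

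If $V\ne0$, apply (3) to $V/\|V\|\pm b$ and polarize. This gives $\|(\mathcal A^*\mathcal A-I)V\|_{\rm sp}\le C\tau r\lambda$. With $V'=V+\lambda\sum_j\hat a_j$, it follows that
$$\Big\|\lambda\Big(Z-\sum_j\hat a_j\Big)+V'\Big\|_{\rm sp}\le\eta\lambda.$$
By (S1), $[Z-\sum_i\hat a_i]_j=[\sum_{i\ne j}\hat a_i]_j\le C\eta$. Hence $[V']_j\le C\eta\lambda$. Applying (15) to $V'$ yields
$$\Big\|Z-\sum_j\hat a_j\Big\|_{\rm sp}\le C\eta,\qquad\|V_j\|\le\lambda+C\eta\lambda\le2\lambda.$$
Theorem 2 now applies, with weights at least $\sigma/2$. Every minimizer of (5) has a decomposition minimizing $F$, so that minimizer is unique as well. ∎

## B Proofs omitted in Section 4

**Proof of Theorem 3.** An atom of value above $1+\epsilon^2$ lowers $F$ by at least $\lambda^2\epsilon^4/(2\beta)$. Since $F(0)=\ell(0)$ and $F\ge0$, the iteration bound follows.

At termination, the oracle gives $\|Y\|_{\rm sp}\le(1+\epsilon^2)/\alpha$, and step 4 gives $\langle Y,b\rangle=1$ for every current atom. Write $Y=b+Y_1+Y_2+Y_3$, where $Y_i$ is orthogonal to $b$ in exactly $i$ modes. The first three candidates give $\|Y_1\|_{\rm sp}\le3\sqrt3\,\epsilon$.

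Let $h$ be the maximum defining $\delta$. Averaging the last two candidates cancels the odd terms, so
$$1+h\epsilon/2\le(1+\epsilon^2)\prod_k(1+\epsilon\|\delta_k\|^2)^{1/2}\le(1+\epsilon^2)e^{\epsilon/2}.$$
Hence $h\le1+4\epsilon$. Each of the three matrix blocks of $Y_2$ has norm at most $h$. The atom $b$ is stable for $b+Y_2/\max\{1,h\}+Y_3$, which is within $18\epsilon$ of $Y$. The last assertion follows from Theorem 2. ∎

**Proof of Corollary 4.** At a critical point, $Y(\cdot,v_i,w_i)=\|u_i\|u_i$, and similarly in the other modes. So the three factors of each term have equal norms. The associated decomposition satisfies (S1), and $F=\mathfrak F_t$.

If this value exceeds $f^*$, Theorem 1(b) shows that (S2) fails for some term, of weight $\nu>0$, in some direction $\delta$. Splitting that term preserves criticality. Perturb the unit factors of its two copies by $s\delta$ and $-s\delta$. The objective changes by
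$$\frac{\lambda\nu s^2}2\Big(\sum_k\|\delta_k\|^2-2\sum_{k<l}\delta_k^\top Y_b^{kl}\delta_l\Big)+O(s^4),$$
and the quadratic coefficient is negative. ∎

## C Proofs omitted in Section 5

**Proof of Theorem 5.** Put $E=W-X$ and $q=q(E)$. In each case we find $D\ge0$ such that
$$\|E\|_{\rm tr}\le C\Lambda\|E\|+CD,\qquad cD\le\langle Y,E\rangle+C\Lambda\|E\|.\tag{16}$$

In case (i), let $s(b)=\sum_k(1-\|P_kb_k\|^2)$ and $D=\int s\,d\mu$. Let $\Pi$ project onto the components having at most one mode outside the range of its $P_k$. By (1), $\|\Pi T\|_{\rm tr}\le Cr^{(K-1)/2}\|T\|$ for every $T$. Also $\|(I-\Pi)b\|_{\rm tr}\le Cs(b)$. This gives the first inequality.

By (6), $\langle Y,P_kP_lb\rangle\le\|P_kb_k\|\|P_lb_l\|$. If $\mathcal S$ is the average of $P_kP_l$ over pairs, then $\langle Y,(I-\mathcal S)b\rangle\ge s(b)/K$. Integrating and using $\mathcal SX=X$ gives the second inequality.

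In case (ii), define $s$, $D$ and $\Pi$ using $\hat P_k$. Optimality of the truncated singular value decompositions gives
$$\|W-\hat PW\|\le\sum_k\|W-\hat P_kW\|\le K\|E\|.$$
The unfoldings of $E'=\hat PW-X$ have rank at most $2r$, so $\|E'\|_{\rm tr}\le Cr^{(K-1)/2}\|E\|$. The identity $E=E'+\Pi(W-\hat PW)+(I-\Pi)W$ gives the first inequality. For the second,
$$\frac D{2K}\le\int(1-\|\hat Pb\|)\,d\mu\le\langle Y,E\rangle-\langle Y,E'\rangle.$$

Now (2) and (16) give $\|E\|\le2\sqrt q+C\tau D$. Also $\langle Y,E\rangle\le-q/\lambda+c_2\|E\|_{\rm tr}$. For small $c_2$ we obtain $cD+q/\lambda\le C\Lambda\sqrt q$. Hence $\sqrt q\le C\Lambda\lambda$ and $D\le C\Lambda^2\lambda$, which proves the theorem. ∎

**The table.** For the first row, (1) and duality give $\|P_kP_lY\|\le r\|Y\|_{\rm sp}$. For the second, $P_kP_lY$ consists of $d^{K-2}$ slices, each of rank at most $r$ and operator norm at most one. The third row is case (ii).

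**Slicing along subspace estimates.** Let $K=3$, and let the estimated rank-$r$ projectors satisfy $\|P_k'-P_k\|_{\rm op}\le\eta$. Write $Y=\mathcal A^*z$. Coordinate slicing gives $\|Y\|\le d$. For $m\le d^3/4$, the Gaussian smallest singular value bound then gives $\|z\|\le C\sqrt{m/d}$.

The additional slices give $\|P_k'P_lY\|\le r$. The map $P_k-P_k'$ has rank at most $2r$. By (1), (3) and $\tau r\le1$, we get $\|(P_k-P_k')P_lY\|\le C\eta\|z\|$. So (i) holds with $\Lambda=r+C\eta\sqrt{m/d}$. By (4), $\tau\Lambda\le c_2$ when $\eta$ is a small constant and $m\ge Cr^2d$.

## D Proof of Theorem 6

For (b), take $\ell(W)=\frac12\|W-(\sigma+\lambda)\sum_ja_j\|^2$. The residual at zero has spectral norm $1+1/(2\alpha)\le1/\alpha$.

The other cases share a construction. Put $Z=\sum_ja_j$ and $X=\sigma Z$. Suppose we have chosen $W$, $Y$ and $\zeta$ so that $E=W-X$ and $H=\lambda(Z-Y)$ satisfy $\langle H,E\rangle>0$ and $\langle\zeta,E\rangle=1$. Define
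$$\ell(X+V)=\text{const}-\lambda\langle Z,V\rangle+\frac{\langle H,V\rangle^2}{2\langle H,E\rangle}+\frac12\|V-\langle\zeta,V\rangle E\|^2.$$
This loss is strictly convex, and a suitable constant makes it nonnegative. Its residual is $Z$ at $X$ and $Y$ at $W$, so $X$ minimizes (5). The triangle inequality gives tolerance $\tau=\|E\|\|\zeta\|_{\rm sp}$. Below, $\mathbf e_i$ are coordinate vectors.

**Case (a).** Let $Z$ and $J$ be sums of $r$ and $r/\alpha^2$ diagonal atoms $\mathbf e_i^{\otimes3}$, on disjoint coordinates. Take
$$W=\frac{\alpha\sigma}2J,\qquad Y=\frac Z\alpha+J,\qquad\zeta=\frac{2\alpha}{\sigma r}J.$$
The atoms of $J$ are stable, and $\|Y\|_{\rm sp}=1/\alpha$. We have $\langle H,E\rangle=\lambda\sigma r(\frac1{2\alpha}-1)>0$ and $\|E\|=\sigma\sqrt{5r}/2$. This gives the stated $\tau$.

**Cases (c) and (d).** Index the coordinates by $0,\dots,n$, where $n=d-1$, and put $\beta_i=(\mathbf e_0+\mathbf e_i)/\sqrt2$. Take
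$$Z=\mathbf e_0^{\otimes K},\qquad W=\frac{2^{K/2}\sigma}n\sum_{i=1}^n\beta_i^{\otimes K},\qquad\zeta=\frac1\sigma\sum_{i=1}^n\mathbf e_i^{\otimes K}.$$
Then $\|E\|=\sigma\sqrt{(2^K-1)/n}$, which gives the stated $\tau$. Let $Y$ be the symmetric tensor of a form $p$. If (S1) holds at each $\beta_i^{\otimes K}$, then $\langle H,E\rangle=\lambda\sigma(p(\mathbf e_0)-2^{K/2})$. Write $S_k=\sum_{i\ge1}x_i^k$.

For $K=3$ take
$$p=\sqrt2\,(x_0^3+S_3)+2\,(x_0^3-3x_0S_2+2S_3).$$
The second bracket has zero gradient at each $\beta_i$, so $\nabla p(\beta_i)=3\beta_i$. This is (S1). Also $p(\mathbf e_0)=\sqrt2+2>2^{3/2}$ and $\|Y\|_{\rm sp}\le15$.

For $K=4$ take
$$p=\|x\|^4-\sum_{i\ge1}x_i^2(x_i-x_0)^2+4h,\qquad h=x_0^4-6x_0^2S_2+8x_0S_3+3S_2^2-6S_4.$$
With $z$ denoting the coordinates other than $x_0$ and $x_i$,
$$h=(x_0-x_i)^3(x_0+3x_i)-6(x_0^2-x_i^2)\|z\|^2+O(\|z\|^3).$$
So $h$ and its first two derivatives vanish at $\beta_i$. The matrix $Y(\cdot,\cdot,\beta_i,\beta_i)=\nabla^2p(\beta_i)/12$ therefore fixes $\beta_i$, and its eigenvalues on $\beta_i^\perp$ lie in $\{1/6,1/4\}$. This gives (S1), and bounds the left side of (S2) by $\frac34\sum_k\|\delta_k\|^2$.

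Finally, $p(\mathbf e_0)=5>4$. Each of $\|x\|^4$, $x_0^4$, $x_0^2S_2$, $x_0S_3$, $S_2^2$ and $S_4$ is the symmetrization of a tensor of spectral norm one. Hence $\|Y\|_{\rm sp}\le1+4+4\cdot24=101$. ∎
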